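# Extra Iterations Are a Bias: Inner Iterations Overfitting in Nonlinear Implicit Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit model is trained with a fixed number $N$ of solver iterations, but can be run with any number at inference. Ramzi, Ablin, Peyré and Moreau (2023) bounded the resulting gain for affine inner problems and quadratic losses. They showed that it vanishes under overparametrization, and left nonlinear models open. We prove a nonlinear version of their theorem, for arbitrary losses and every $N\ge1$, without assuming that the solver is a contraction. A fixed-point index argument shows that any change in the number of iterations is reproduced exactly, at the training depth, by a constant bias. The resulting bound covers tanh equilibrium networks with arbitrary weights, path-independent ReLU networks, and meta-learning with nonconvex task losses. For affine models it sharpens the earlier bound and is attained. With a geometric rate and a loss of quadratic growth, changing the number of iterations can be shown to strictly hurt, even when a constant fraction of the parameter directions is missing. Finally, we find the exact contraction factor at which unrolling stops being equivalent to implicit differentiation.

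## 1 Introduction

Deep Equilibrium Networks (DEQs; Bai et al., 2019) and implicit meta-learning (iMAML; Rajeswaran et al., 2019) define their output through an inner problem $f(z,\theta)=0$. The parameters $\theta\in\mathbb R^{d_\theta}$ are chosen so that the root $z\in\mathbb R^{d_z}$ has a small outer loss $\ell(z)$. In an implementation, the root is replaced by the $N$-th iterate $z_N(\theta)$ of a solver, so training solves

$$
\theta^{\star,N}\in\operatorname*{argmin}_\theta\ \ell(z_N(\theta)).\tag{P}
$$

Running $N+\Delta N\ge1$ iterations after training changes the loss by

$$
D(N,\Delta N)=\ell\big(z_{N+\Delta N}(\theta^{\star,N})\big)-\ell\big(z_N(\theta^{\star,N})\big).
$$

Ramzi et al. (2023) speak of *Inner Iterations Overfitting* (I2O) when such a change brings no benefit. They study the affine problem $f(z,\theta)=K_{\rm in}^\top(Bz+U\theta+c)$, the loss $\ell(z)=\frac12\|K_{\rm out}z-\omega\|^2$, and a convergent iteration $z_{k+1}=z_k-\eta f(z_k,\theta)$. Their main theorem is

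$$
D(N,\Delta N)\ge-\tfrac12s_N^2,\qquad s_N=\big\|\big(\mathcal P(K_{\rm out}K_{\rm in}^\top)-\mathcal P(K_{\rm out}K_{\rm in}^\top E_NU)\big)(K_{\rm out}r_N-\omega)\big\|.\tag{1}
$$

Here $\mathcal P(X)$ is the orthogonal projector on the range of $X$, and

$$
E_N=\big((I-\eta BK_{\rm in}^\top)^N-I\big)(BK_{\rm in}^\top)^{-1},\qquad r_N=K_{\rm in}^\top E_N(Bz_0+c)+z_0 .
$$

When $U$ is surjective, $s_N=0$ and I2O follows. The proof uses the closed form of the iterates, and the authors name nonlinear DEQs as a remaining challenge.

> **Question.** For a nonlinear inner problem, is the gain from changing the number of iterations still governed by the directions that the parameters cannot reach?

Later work addresses other aspects of test-time iteration. Liu et al. (2026) show that the expressive power of a regular implicit operator grows with the number of iterations. Xiao and Li (2026) and Yang et al. (2026) analyze extra loops in particular looped transformer models. To our knowledge, (1) has been neither sharpened nor extended to nonlinear inner problems.

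The extension is not automatic. There is a smooth, strongly convex, overparametrized inner problem on which gradient descent always converges, and for which a third step gains arbitrarily much over anything that two steps can achieve (Section 4). Moreover, even for a contraction, the map $\theta\mapsto z_N(\theta)$ can fold (Section 5), so inverse function theorems do not apply. We use a topological argument instead. Our contributions are as follows.

- **An I2O bound for nonlinear inner problems.** Theorem 1 bounds the gain from changing the number of iterations by the gain from a bias in the missing directions. It holds for every $N$, every loss bounded below, and every stable memoryless solver. It gives I2O under overparametrization (Corollary 2) and a statement about the test loss (Corollary 5).
- **Stronger conclusions, also for affine models.** Corollary 1 adds a nonnegative term to the right side of (1), and the new bound is attained. Corollaries 2 to 4 give strictly positive values of $D$, including for underparametrized models. No such conclusion can follow from (1).
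- **A sharp separation between training methods.** Under overparametrization, every rest point of implicit differentiation solves (P) (Theorem 2). For $q$-contractions, the same is guaranteed for unrolling if and only if $q+\dots+q^{N-1}<1$ (Theorem 3).

## 2 Background on Implicit Deep Learning

**DEQs.** Written in its pre-activations, a DEQ with input injection solves

$$
z_i=W\sigma(z_i)+\Theta x_i,\qquad i=1,\dots,n,\tag{2}
$$

where the $x_i$ are the training inputs or their encoded features. We stack the $z_i$ into one vector $z$, take $\theta=\Theta$, and include the last activation and the readout in $\ell$. The linear map $\Theta\mapsto(\Theta x_i)_i$ is surjective exactly when the $x_i$ are linearly independent.

**iMAML.** Task $i$ adapts its weights by minimizing $\mathcal L_i(z_i)+\frac\lambda2\|z_i-\theta\|^2$, where $\theta$ is a shared anchor. The inner problem is

$$
\nabla\mathcal L_i(z_i)+\lambda z_i-\lambda\theta=0,\qquad i=1,\dots,n,\tag{3}
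$$

and $\ell$ is the sum of the validation losses. The map $\theta\mapsto(\theta,\dots,\theta)$ is not surjective when $n\ge2$.

In both cases the inner problem is a nonlinear function of $z$ plus a linear function of $\theta$.

## 3 Theory of nonlinear implicit deep learning

We first describe the idea. A constant bias can place a root of the inner problem at any chosen point $y$. We want to show that it can also place the $N$-th iterate at any chosen point. Consider the displacement after $N$ steps as a function of both the starting point and $y$. A stable solver has no cycles far from $y$, so this displacement does not vanish when the two points are far apart. We can therefore deform "move the root" into "move the starting point" without crossing a zero. Stability forces the second map to have degree one. The first map then has degree one too, and is onto.

### Main result and corollaries

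Norms are Euclidean norms or the induced operator norms.

**Assumption 1 (Nonlinear inner problem).** We have
$$
f(z,\theta)=K_{\rm in}^\top\big(h(z)+U\theta\big),
$$
where $h:\mathbb R^{d_z}\to\mathbb R^{d_x}$ is continuous, $K_{\rm in}\in\mathbb R^{d_x\times d_z}$ is surjective, and $U\in\mathbb R^{d_x\times d_\theta}$.

The affine case is $h(z)=Bz+c$. Other trainable weights, such as $W$ in (2), are part of $h$. A joint minimizer also solves (P) with those weights frozen, so our results apply at their trained values.

Fix an initialization $z_0$, independent of $\theta$, and write
$$
\mathcal E=\operatorname{range}(K_{\rm in}^\top),\qquad \mathcal Z=z_0+\mathcal E,\qquad f_0=f(\cdot,0).
$$
The inner problem reads $f_0(z)+u=0$, where $u=K_{\rm in}^\top U\theta\in\mathcal E$ is the *injection*.

**Assumption 2 (Memoryless solver).** The iterates satisfy $z_{k+1}=G(z_k,u)$ for a continuous map $G:\mathcal Z\times\mathcal E\to\mathcal Z$.

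The *fixed-point iteration* is $G(z,u)=z-\eta(f_0(z)+u)$ with $\eta>0$. The extragradient method is another example. Solvers with memory are treated in Appendix E.

Let $\Phi_N(u)$ be the $N$-th iterate, so that $z_N(\theta)=\Phi_N(K_{\rm in}^\top U\theta)$. For $y\in\mathcal Z$, the injection $-f_0(y)$ makes $y$ a root. We write $g_y=G(\cdot,-f_0(y))$ for the corresponding solver step and $g_y^k$ for its $k$-fold composition.

**Assumption 3 (Stability).**

(i) There are $\gamma\in[0,1)$ and $A\ge0$ such that, for all $y,z\in\mathcal Z$,
$$
\limsup_{k\to\infty}\|g_y^k(z)-y\|\le\gamma\|z_0-y\|+A .
$$

(ii) At the training depth $N$, we have $\|g_y^N(z_0)\|\to\infty$ as $\|y\|\to\infty$ in $\mathcal Z$.

With $\gamma=A=0$, condition (i) says that the solver converges, with no rate required. In general it allows several roots, cycles and chaotic orbits. Condition (ii) says that a distant root produces a distant iterate. Section 4 shows that (ii) holds for every $N$ in the usual model classes, and that it cannot be dropped. For explicit constants we use a stronger hypothesis.

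**Assumption 4 (Geometric rate).** The solver is the fixed-point iteration. On $\mathcal Z$, the map $f_0$ is $L$-Lipschitz and $I-\eta f_0$ is $\Lambda$-Lipschitz. There are $C\ge1$ and $q\in(0,1)$ such that, with $\rho_k=Cq^k$,
$$
\|g_y^k(z)-y\|\le\rho_k\|z-y\|\qquad\text{for all }y,z\in\mathcal Z,\ k\ge0 .
$$

This implies Assumption 3 for every $N$, and every convergent affine iteration satisfies it (Proposition 1). Both $\Lambda$ and $\rho_N$ may exceed $1$. We set

$$
\kappa_n=\inf_{j\ge1:\ \rho_{jn}<1}\frac{1+\Lambda^n+\dots+\Lambda^{(j-1)n}}{1-\rho_{jn}},\qquad\kappa=\sup_{n\ge1}\kappa_n .\tag{4}
$$

Each $\kappa_n$ is finite, and $\kappa_n\le1/(1-\rho_n)$ once $\rho_n<1$. Hence $1\le\kappa<\infty$.

The *missing directions* form the space $\mathcal E_\perp=\mathcal E\cap\operatorname{range}(K_{\rm in}^\top U)^\perp$, whose projector is $P_\perp=\mathcal P(K_{\rm in}^\top)-\mathcal P(K_{\rm in}^\top U)$. The best loss at depth $N$, after a bias $b\in\mathcal E$ is added to $f$, is
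$$
V_N(b)=\inf_\theta\ \ell\big(\Phi_N(K_{\rm in}^\top U\theta+b)\big).
$$

> **Main result**
>
> **Theorem 1 (I2O for nonlinear inner problems).** Let Assumptions 1–3 hold. Let $\ell$ be any function bounded below, $N\ge1$, and $M=N+\Delta N\ge1$.
>
> (a) $\Phi_N$ maps $\mathcal E$ onto $\mathcal Z$. In particular, for every $\theta$ there is a bias $b\in\mathcal E$ with $\Phi_N(K_{\rm in}^\top U\theta+b)=z_M(\theta)$.
>
> (b) Every solution of (P) satisfies, with $\varepsilon=\infty$,
> $$
> D(N,\Delta N)\ \ge\ -\sup_{b\in\mathcal E_\perp,\ \|b\|\le\varepsilon}\big(V_N(0)-V_N(b)\big).\tag{5}
> $$
>
> (c) Under Assumption 4, $f(\cdot,\theta)$ has a unique root $z^\star(\theta)$ in $\mathcal Z$, and (5) holds with
> $$
> \varepsilon=L\big(\rho_M+\kappa_N\rho_N(1+\rho_M)\big)\,\|z^\star(\theta^{\star,N})-z_0\| .\tag{6}
> $$
>
> If $\theta^{\star,N}$ solves (P) only up to an error $\delta$ in the loss, the right side of (5) decreases by $\delta$.

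The proof is in Appendix A. For any model, the gain is at most $V_N(0)-\inf_{\mathcal Z}\ell$, and (1) evaluates this gap in the affine case. In a nonlinear model, the gap could be caused by the truncation of the solver as well as by the missing directions. Part (a) rules out the first cause, even when $N$ is far too small for the solver to approach a root. Part (c) adds that only a small ball of biases matters.

We begin with the comparison to (1).

**Corollary 1 (Affine case).** In the setting of (1), assume that $I-\eta BK_{\rm in}^\top$ has spectral radius less than $1$. Let $t=\varepsilon\,\|K_{\rm out}K_{\rm in}^\top E_N(K_{\rm in}^\top)^\dagger\|$, with $\varepsilon$ as in (6). Then
$$
D(N,\Delta N)\ \ge\ -\tfrac12s_N^2+\tfrac12(s_N-t)_+^2\ \ge\ -s_Nt .\tag{7}
$$
If $K_{\rm out}$ is injective on $\mathcal E$, then $s_Nt=O(q^{\min(N,M)})$.

*Proof.* Induction gives $\Phi_N(K_{\rm in}^\top x)=K_{\rm in}^\top E_Nx+r_N$. Let $\Pi$ be the difference of projectors in (1), which is itself an orthogonal projector. By least squares and Pythagoras,
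$$
V_N(b)=\tfrac12\big\|\Pi\big(K_{\rm out}r_N-\omega+K_{\rm out}K_{\rm in}^\top E_N(K_{\rm in}^\top)^\dagger b\big)\big\|^2+\text{a term independent of }b .
$$
The norm equals $s_N$ at $b=0$ and is at least $(s_N-t)_+$ when $\|b\|\le\varepsilon$. So (5) gives (7).

The sequences $E_N$, $r_N$ and $s_N$ are bounded, and $\ell(z_N(\theta^{\star,N}))\le\ell(r_N)$. If $K_{\rm out}$ is injective on $\mathcal E$, it follows that $z_N(\theta^{\star,N})$ is bounded. Lemma A.3 then bounds $\|z^\star(\theta^{\star,N})-z_0\|$, so $\varepsilon=O(q^{\min(N,M)})$. ∎

Equality can hold in both (5) and (7). In dimension one, take $f(z,\theta)=z-1$, $z_0=0$, $\eta=1+q$ and $\ell(z)=\frac12(z-2)^2$, with $N$ even and $M$ odd. Then $z_N=1-q^N$ and $z_M=1+q^M$. The constants are $L=C=1$, $\Lambda=q$ and $\kappa_N=1/(1-q^N)$, so
$$
\varepsilon=\frac{q^N+q^M}{1-q^N},\qquad s_N=1+q^N,\qquad t=q^N+q^M .
$$
Thus $D=\frac12(s_N-t)^2-\frac12s_N^2$. This tends to $0$ as $N,M\to\infty$, while the right side of (1) tends to $-\frac12$.

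Some of the next statements use quadratic growth of the loss: for some $z^\circ\in\mathcal Z$ and $0<\mu\le\beta$,
$$
\tfrac\mu2\|z-z^\circ\|^2\le\ell(z)-\ell(z^\circ)\le\tfrac\beta2\|z-z^\circ\|^2\qquad\text{for all }z\in\mathcal Z.\tag{Q}
$$

**Corollary 2 (Overparametrization).** In Theorem 1, if $U$ is surjective, then $D(N,\Delta N)\ge0$ for all $\Delta N>-N$. Suppose also that Assumption 4 and (Q) hold, and let $\mathrm{res}_N=\|f(z_N(\theta^{\star,N}),\theta^{\star,N})\|$. Then, for all $\Delta N\ge1$,
$$
\frac{\mu}{2L^2\kappa^2}\,\mathrm{res}_N^2\ \le\ D(N,\Delta N)\ \le\ \frac\beta2(1+C)^2\kappa^2\eta^2\,\mathrm{res}_N^2 .\tag{8}
$$

*Proof.* The first claim is (5) with $\mathcal E_\perp=\{0\}$. Inequality (8) is proved in Appendix A. ∎

So any number of extra iterations costs an amount comparable to the squared residual left during training. The next two results, also proved in Appendix A, concern models that are not overparametrized.

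**Corollary 3 (Underparametrization).** Let Assumptions 1 and 4 and (Q) hold. Set
$$
\chi_N=\eta\sum_{k=0}^{N-1}\Lambda^k,\qquad \bar u=\|f_0(z_0)\|+L\kappa\|z^\circ-z_0\| .
$$
There is $u^\circ\in\mathcal E$, independent of $U$ and $\Delta N$, with $\|u^\circ\|\le\bar u$ and
$$
D(N,\Delta N)\ge-\frac\beta2\chi_N^2\,\big\|\big(\mathcal P(K_{\rm in}^\top)-\mathcal P(K_{\rm in}^\top U)\big)u^\circ\big\|^2 .\tag{9}
$$
If moreover $\eta L<1$, then $D(N,\Delta N)>0$ for every $\Delta N\ne0$ as soon as
$$
\|P_\perp u^\circ\|<\delta_N:=\sqrt{\frac\mu\beta}\ \frac{(1-\eta L)^N}{3\kappa(1+\rho_N)\chi_N}\,\|z^\circ-z_0\| .\tag{10}
$$

**Corollary 4 (Average case).** In Corollary 3, let $K_{\rm in}=I$ and let $U$ have independent standard Gaussian entries. Put $\tau=1-\min(d_\theta,d_x)/d_x$.

(a) The right side of (9) has expectation $-\frac\beta2\chi_N^2\,\tau\,\|u^\circ\|^2$.

(b) Suppose that $\eta L<1$ and $z^\circ\ne z_0$, and let $\tau_0=\delta_N^2/\bar u^2$. If $\tau\le\tau_0/4$, then with probability at least $1-e^{-\tau_0d_x/5}$, every solution of (P) satisfies $D(N,\Delta N)>0$ for all $\Delta N\ne0$.

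The threshold $\tau_0$ decreases exponentially with $N$. It does not involve the dimension: it depends only on $N$, the constants of Assumption 4, $\beta/\mu$, and $\|f_0(z_0)\|/\|z^\circ-z_0\|$. Exact I2O therefore survives the removal of a constant fraction of the directions. For an affine model with $\tau>0$, by contrast, the right side of (1) is almost surely negative unless $r_N=z^\circ$.

Part (a) of Theorem 1 does not involve the loss, so it also applies to the test loss. Consider the model for a single sample, with $K_{\rm in}=I$, in which the input $x$ enters through an injection $u(x)$. For a random pair $(x,\omega)$, let $\mathcal R_k(u)=\mathbb E\,\ell(\Phi_k(u(x)),\omega)$.

**Corollary 5 (Test loss).** Let $h$ be Lipschitz, and let the fixed-point iteration satisfy Assumption 3. Let $\ell$ be continuous with $0\le\ell(z,\omega)\le c_0(1+\|z\|^2+\|\omega\|^2)$, and let $\mathbb E\|\omega\|^2<\infty$. Let $\mathcal U$ be a class of injections that is dense in $L^2$ of the law of $x$. Then
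$$
\inf_{u\in\mathcal U}\mathcal R_N(u)=\mathcal R^*:=\inf_{\zeta\in L^2}\mathbb E\,\ell(\zeta(x),\omega).
$$
Hence, if $\hat u\in\mathcal U$ is within $\delta$ of the best test loss at depth $N$, then $\mathcal R_M(\hat u)-\mathcal R_N(\hat u)\ge-\delta$ for every $M\ge1$.

*Proof.* By the growth bound and uniform integrability, $\zeta\mapsto\mathbb E\,\ell(\zeta(x),\omega)$ is continuous on $L^2$. So $\mathcal R^*$ is approached by functions $\zeta$ that take finitely many values. Choosing a preimage of each value by Theorem 1(a) writes such a $\zeta$ as $\Phi_N\circ u$ with $u\in L^2$. Every $\Phi_k$ is Lipschitz, so $\mathcal R_k$ is continuous on $L^2$ and at least $\mathcal R^*$. Density of $\mathcal U$ gives the identity, and $\mathcal R_M(\hat u)\ge\mathcal R^*\ge\mathcal R_N(\hat u)-\delta$. ∎

### Implicit differentiation for nonlinear inner problems

Training with the implicit function theorem (IFT) replaces the gradient of (P) by
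$$
p_N(\theta)=-\big(\partial_zf(z_N,\theta)^{-1}\partial_\theta f(z_N,\theta)\big)^\top\nabla\ell(z_N),\qquad z_N=z_N(\theta).
$$
For overparametrized affine models, Ramzi et al. (2023) identify the zeros of $p_N$ with the solutions of (P). This remains true for nonlinear models.

**Theorem 2 (IFT rest points).** Let Assumptions 1–3 hold with $K_{\rm in}=I$ and $U$ surjective. Let $h$ be $C^1$ with everywhere invertible Jacobian, and let $\ell$ be convex and differentiable. Then $p_N(\theta)=0$ if and only if $\theta$ solves (P). At such a point, no change in the number of iterations lowers the loss.

The proof is in Appendix C.

## 4 Inner iterations overfitting in standard models

We now verify the assumptions. The following result is proved in Appendix B.

**Proposition 1.** Under Assumption 1, the fixed-point iteration satisfies Assumption 3 for every $N\ge1$ in each of these cases.

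(a) Assumption 4 holds. This includes affine $h$ for which $I-\eta BK_{\rm in}^\top$ has spectral radius less than $1$. It also includes every $h$ for which $I-\eta f_0$ is a contraction of $\mathcal Z$ in some norm.

(b) $h(z)=Bz+\varphi(z)$, where $\varphi$ is continuous and bounded, and $I-\eta BK_{\rm in}^\top$ has spectral radius less than $1$.

(c) $K_{\rm in}=I$, $h$ is Lipschitz, $h(sz)=sh(z)$ for all $s\ge0$, and Assumption 3(i) holds.

**DEQs.** Suppose that $\sigma$ in (2) is continuous and bounded, as for tanh or a block ending in a normalization layer. Then case (b) applies with $B=I$, for every $\eta\in(0,2)$ and every $W$. If $\sigma$ is a ReLU or a leaky ReLU, case (c) applies whenever, for each constant injection, all orbits converge to a common point. This is the path-independence of Anil et al. (2022), required for all injections. In both situations, linearly independent features imply I2O at every depth and for every loss bounded below, including cross-entropy.

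**iMAML.** For (3), case (b) applies if $0<\eta\lambda<2$ and the $\mathcal L_i$ have continuous bounded gradients, whether or not they are convex. Case (a) applies to convex $\mathcal L_i$ with Lipschitz gradients and a small step size. Here $\mathcal E_\perp=\{(b_i):\sum_ib_i=0\}$, and a bias moves the anchor of task $i$ to $\theta-b_i/\lambda$. So (5) says that extra adaptation steps are worth no more than task-specific anchors with total displacement at most $\varepsilon/\lambda$.

**Path-independence alone is not enough.** Take $f(z,\theta)=2z-\tanh z-\theta$, $\eta=1$ and $z_0=0$. Here $U$ is surjective and $f$ is the gradient of a strongly convex function. The solver step has derivative $-\tanh^2z$. Every orbit therefore stays in a compact interval around the root, on which the step is a strict contraction. So Assumption 3(i) holds with $\gamma=A=0$. However,
$$
z_2(\theta)=\tanh\theta,\qquad z_3(\theta)=\theta-\tanh\theta+\tanh(\tanh\theta).
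$$
Let $\ell(z)=\frac12(z-\omega)^2$ with $\omega>1$. Since $z_3(\omega)\le\omega$ and $z_3(\theta)\to\infty$ as $\theta\to\infty$, there is $\theta\ge\omega$ with $z_3(\theta)=\omega$. This $\theta$ solves (P) for $N=2$ up to an error of at most $\omega(1-\tanh\theta)\le2\omega e^{-2\omega}$. Yet one more step lowers the loss by at least $\frac12(\omega-1)^2$. Thus Theorem 1 fails without Assumption 3(ii).

## 5 Robustness of I2O to the choice between IFT and unrolling

For an affine model with a convex loss, every stationary point of the unrolled objective $\theta\mapsto\ell(z_N(\theta))$ solves (P). For nonlinear contractions, this holds up to an exact threshold. Write $\Sigma_N(q)=q+q^2+\dots+q^{N-1}$.

**Theorem 3 (Threshold for unrolling).** Fix $q\in(0,1)$ and $N\ge1$. Consider the fixed-point iteration for models with $K_{\rm in}=I$, $U$ surjective, $I-\eta f_0$ of class $C^1$ and $q$-Lipschitz, and $\ell$ convex and differentiable.

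(a) If $\Sigma_N(q)<1$, every stationary point of the unrolled objective solves (P), and no change in the number of iterations lowers the loss there.

(b) If $\Sigma_N(q)\ge1$, there is such a model, smooth, scalar and with quadratic loss, with a stationary point at which every $\Delta N\ge1$ strictly lowers the loss. If $\Sigma_N(q)>1$, this point can be taken to be a local minimizer.

The proof is in Appendix C. Case (a) holds at all depths exactly when $q\le\frac12$. Theorem 2 applies to all these models, for every $q<1$. Above the threshold, unrolling can therefore stop at a point where extra iterations help, whereas IFT training has no such rest point.

## 6 Conclusion

For a stable memoryless solver, a change in the number of iterations is equivalent to a bias at the training depth. This extends the theorem of Ramzi et al. (2023) to nonlinear inner problems and arbitrary losses, sharpens it for affine models, and gives I2O in part of the underparametrized regime.

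Three limitations remain. We describe minimizers and rest points, and do not prove that training converges to them. Corollary 5 does not bound the estimation error $\delta$. Broyden's method and Anderson acceleration are covered only under the continuity and progress conditions of Appendix E.

## References

- C. Anil, A. Pokle, K. Liang, J. Treutlein, Y. Wu, S. Bai, J. Z. Kolter and R. Grosse (2022). Path independent equilibrium models can better exploit test-time computation. *NeurIPS*.
- S. Bai, J. Z. Kolter and V. Koltun (2019). Deep equilibrium models. *NeurIPS*.
- R. W. Brockett (1983). Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, Birkhäuser.
- S. Dasgupta and A. Gupta (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22, 60–65.
- A. Dold (1983). Fixed point indices of iterated maps. *Invent. Math.* 74, 419–435.
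- H. Jiang and N. Haghtalab (2025). On surjectivity of neural networks: can you elicit any behavior from your model? arXiv:2508.19445.
- J. Liu, L. Ding, S. Osher and W. Yin (2026). Expressive power of implicit models: rich equilibria and test-time scaling. *ICLR*. arXiv:2510.03638.
- J. Mallet-Paret and R. D. Nussbaum (2008). Asymptotic fixed point theory and the beer barrel theorem. *J. Fixed Point Theory Appl.* 4.
- A. Rajeswaran, C. Finn, S. Kakade and S. Levine (2019). Meta-learning with implicit gradients. *NeurIPS*.
- Z. Ramzi, P. Ablin, G. Peyré and T. Moreau (2023). Test like you train in implicit deep learning. arXiv:2305.15042.
- H. Steinlein (1972). Ein Satz über den Leray–Schauderschen Abbildungsgrad. *Math. Z.* 126.
- C. Tamekue, R. Chen and S. Ching (2024). On the control of recurrent neural networks using constant inputs. arXiv:2410.17199.
- X. Tian and X. Shen (2026). When does looping help? Adaptive depth and risk reversal in neural networks. arXiv:2612.36453.
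- P. Vicol, J. Lorraine, F. Pedregosa, D. Duvenaud and R. Grosse (2022). On implicit bias in overparameterized bilevel optimization. *ICML*.
- H. Xiao and C. Li (2026). When looping breaks benign overfitting: spectral sharpening and statistical overthinking in looped transformers. arXiv:2612.33405.
- H. Yang, J. Huang, Z. Wang and B. Mirzasoleiman (2026). Learning to extrapolate in depth with looped transformers. arXiv:2610.14456.
- P. P. Zabreiko and M. A. Krasnosel'skii (1971). Iterations of operators and fixed points. *Dokl. Akad. Nauk SSSR* 196.

## A Proof of main result and corollaries

We write $\deg(F,\mathbb B)$ for the Brouwer degree at the value $0$ of a continuous map $F$, on an open ball $\mathbb B\subset\mathbb R^d$ centered at the origin. We use its standard properties. The identity has degree one. A nonzero degree implies a zero in $\mathbb B$. The degree is invariant under homotopies with no zero on $\partial\mathbb B$. Composing with $-I$ on either side multiplies it by $(-1)^d$.

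If a continuous map $S:\mathbb R^d\to\mathbb R^d$ has a bounded set of fixed points, its index is $\operatorname{ind}(S)=\deg(I-S,\mathbb B)$, for any $\mathbb B$ containing that set. We need one further classical result.

**Mod $p$ theorem** (Zabreiko and Krasnosel'skii, 1971; Steinlein, 1972; see Dold, 1983). *Let $S:\mathbb R^d\to\mathbb R^d$ be continuous and let $p$ be prime. If the fixed-point set of $S^p$ is bounded, then $\operatorname{ind}(S^p)\equiv\operatorname{ind}(S)\pmod p$.*

The next lemma is a standard fact of asymptotic fixed point theory; see Mallet-Paret and Nussbaum (2008) for that theory. We include a proof.

**Lemma A.1.** Let $S:\mathbb R^d\to\mathbb R^d$ be continuous, with $\limsup_k\|S^k(z)\|\le A$ for every $z$. Then $\operatorname{ind}(S)=1$.

*Proof.* Every periodic point has norm at most $A$, so $\operatorname{ind}(S^k)$ is defined for all $k\ge1$.

Let $O$ be the open ball of radius $A+1$. Every point visits $O$ at some time $k\ge1$, and by continuity nearby points visit $O$ at the same time. So for each compact set $X$ there is $n(X)$ such that every point of $X$ visits $O$ at some time in $\{1,\dots,n(X)\}$.

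An orbit that starts in $\overline O$ returns to $O$ with gaps of at most $n(\overline O)$. It therefore stays in the compact set
$$
Y=\bigcup_{k=0}^{n(\overline O)}S^k(\overline O).
$$
Choose a ball $\mathbb B\supset Y$. For $k\ge n(\overline{\mathbb B})$ we have $S^k(\overline{\mathbb B})\subset Y\subset\mathbb B$. The homotopy $I-tS^k$, $t\in[0,1]$, then has no zero on $\partial\mathbb B$, so $\operatorname{ind}(S^k)=1$. By the mod $p$ theorem, every large prime divides $\operatorname{ind}(S)-1$. Hence $\operatorname{ind}(S)=1$. ∎

The following lemma is the main step.

**Lemma A.2 (Exchanging the root and the initialization).** Let $(z,y)\mapsto g_y(z)$ be any continuous map $\mathcal Z\times\mathcal Z\to\mathcal Z$ that satisfies Assumption 3. Then $\Psi:y\mapsto g_y^N(z_0)$ maps $\mathcal Z$ onto $\mathcal Z$.

*Proof.* Identify $\mathcal Z$ isometrically with $\mathbb R^d$ so that $z_0=0$. Fix a target $w$. By Assumption 3(ii), there is a ball $\mathbb B$ of radius $r>A/(1-\gamma)$ such that $\|\Psi\|>\|w\|$ on $\partial\mathbb B$. Define the continuous homotopy
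$$
H_t(x)=g_{tx}^N\big(-(1-t)x\big)+(1-t)x,\qquad t\in[0,1].
$$

Suppose that $H_t(x)=0$. Then $z=-(1-t)x$ is a periodic point of $g_y$ for $y=tx$. Its orbit returns to $z$ infinitely often, so Assumption 3(i) gives
$$
\|x\|=\|z-y\|\le\gamma\|y\|+A\le\gamma\|x\|+A .
$$
Thus $\|x\|<r$, and $H_t$ has no zero on $\partial\mathbb B$.

At $t=1$ we have $H_1=\Psi$. At $t=0$, with $S=g_0^N$, we have
$$
H_0(x)=S(-x)+x=-(I-S)(-x).
$$
Assumption 3(i) with $y=0$ shows that $S$ satisfies the hypothesis of Lemma A.1, and that its fixed points lie in $\mathbb B$. Therefore
$$
\deg(\Psi,\mathbb B)=\deg(H_0,\mathbb B)=(-1)^{2d}\operatorname{ind}(S)=1 .
$$
Finally, $\Psi-tw$ has no zero on $\partial\mathbb B$ for $t\in[0,1]$. So $\deg(\Psi-w,\mathbb B)=1$, and $\Psi$ takes the value $w$. ∎

**Lemma A.3 (No approximate cycles).** Under Assumption 4, for all $y,z\in\mathcal Z$ and $n\ge1$,
$$
\|z-y\|\le\kappa_n\|g_y^n(z)-z\| .
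$$

*Proof.* Let $j$ satisfy $\rho_{jn}<1$. The map $g_y$ differs from $I-\eta f_0$ by a constant, so it is $\Lambda$-Lipschitz. Hence
$$
(1-\rho_{jn})\|z-y\|\le\|g_y^{jn}(z)-z\|\le\sum_{i=0}^{j-1}\big\|g_y^{in}(g_y^n(z))-g_y^{in}(z)\big\|\le\sum_{i=0}^{j-1}\Lambda^{in}\,\|g_y^n(z)-z\| .
$$
Divide by $1-\rho_{jn}$ and take the infimum over $j$. ∎

**Proof of Theorem 1.**

(a) We have $g_y^N(z_0)=\Phi_N(-f_0(y))$, so $\Phi_N$ is onto by Lemma A.2. The second claim follows because $z_M(\theta)\in\mathcal Z$.

(b) Write $\theta=\theta^{\star,N}$, $u=K_{\rm in}^\top U\theta$ and $z_k=z_k(\theta)$. By Lemma A.2, there is $y'\in\mathcal Z$ with $g_{y'}^N(z_0)=z_M$. Put $b'=-f_0(y')-u$, so that $\Phi_N(u+b')=z_M$. Decompose
$$
b'=K_{\rm in}^\top U\theta'+b,\qquad b=P_\perp b' .
$$
Using the parameter $\theta+\theta'$ in the definition of $V_N(b)$ gives $V_N(b)\le\ell(z_M)$. If $\ell(z_N)\le V_N(0)+\delta$, then
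$$
D(N,\Delta N)\ge V_N(b)-V_N(0)-\delta .
$$
This proves (b) and its approximate version.

(c) By Lemma A.3, Assumption 3 also holds at depth $1$. By Lemma A.2, the map $y\mapsto g_y(z_0)=z_0-\eta f_0(z_0)+\eta f_0(y)$ is therefore onto $\mathcal Z$. So $f_0(\mathcal Z)=\mathcal E$, and every inner problem has a root $y\in\mathcal Z$. Any other root in $\mathcal Z$ is a fixed point of $g_y$, and hence equals $y$ by Assumption 4.

Let $y=z^\star(\theta)$ and $R=\|y-z_0\|$. Then $z_M=g_y^M(z_0)$, so $\|z_M-y\|\le\rho_MR$. Lemma A.3 applied to $y'$ gives
$$
\|y'-z_0\|\le\kappa_N\|z_M-z_0\|\le\kappa_N(1+\rho_M)R .
$$
Since also $z_M=g_{y'}^N(z_0)$, we obtain
$$
\|y'-y\|\le\|y'-z_M\|+\|z_M-y\|\le\rho_N\kappa_N(1+\rho_M)R+\rho_MR .
$$
Finally $b'=f_0(y)-f_0(y')$, so $\|b\|\le\|b'\|\le L\|y'-y\|\le\varepsilon$. ∎

In the next two proofs, $z_k=z_k(\theta^{\star,N})$ and $y=z^\star(\theta^{\star,N})$.

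**Proof of (8).** As $U$ is surjective, Theorem 1(a) shows that $\theta\mapsto z_N(\theta)$ is onto $\mathcal Z$. Hence $z_N=z^\circ$, and (Q) gives
$$
\tfrac\mu2\|z_M-z_N\|^2\le D(N,\Delta N)\le\tfrac\beta2\|z_M-z_N\|^2 .
$$
Lemma A.3 at the point $z_N$ with $n=\Delta N$ gives
$$
\mathrm{res}_N\le L\|z_N-y\|\le L\kappa\|z_M-z_N\| .
$$
Assumption 4 and Lemma A.3 with $n=1$ give
$$
\|z_M-z_N\|\le(1+C)\|z_N-y\|\le(1+C)\kappa\eta\,\mathrm{res}_N .
$$
Together these prove (8). ∎

**Proof of Corollary 3.** By Lemma A.2, choose $y^\circ$ with $g_{y^\circ}^N(z_0)=z^\circ$, and set $u^\circ=-f_0(y^\circ)$. This choice does not involve $U$, and $\Phi_N(u^\circ)=z^\circ$. Lemma A.3 gives $\|y^\circ-z_0\|\le\kappa\|z^\circ-z_0\|$, so $\|u^\circ\|\le\bar u$.

The recursion
$$
\|\Phi_{k+1}(u)-\Phi_{k+1}(u')\|\le\Lambda\|\Phi_k(u)-\Phi_k(u')\|+\eta\|u-u'\|
$$
shows that $\Phi_N$ is $\chi_N$-Lipschitz. The injection $u^\circ-P_\perp u^\circ$ is produced by some $\theta$. Put $e=\sqrt{\beta/\mu}\,\chi_N\|P_\perp u^\circ\|$. Optimality and (Q) give
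$$
\ell(z_N)-\ell(z^\circ)\le\tfrac\beta2\chi_N^2\|P_\perp u^\circ\|^2=\tfrac\mu2e^2 .
$$
It follows that $\|z_N-z^\circ\|\le e$ and
$$
D(N,\Delta N)\ge\tfrac\mu2\big(\|z_M-z^\circ\|^2-e^2\big).\tag{11}
$$
This implies (9).

Now let $\eta L<1$ and $M\ne N$. Put $m=\min(N,M)$ and $c_N=(1-\eta L)^N/(\kappa(1+\rho_N))\le1$. Each step satisfies $\|z_{k+1}-y\|\ge(1-\eta L)\|z_k-y\|$. Also $\|z_N-z_0\|\le(1+\rho_N)\|z_0-y\|$. Lemma A.3 at the point $z_m$ with $n=|\Delta N|$ gives
$$
\|z_M-z_N\|\ge\frac{\|z_m-y\|}{\kappa}\ge\frac{(1-\eta L)^N}{\kappa}\|z_0-y\|\ge c_N\|z_N-z_0\|\ge c_N\big(\|z^\circ-z_0\|-e\big).
$$
Condition (10) says that $c_N\|z^\circ-z_0\|>3e$. So $\|z_M-z_N\|>2e$, and therefore $\|z_M-z^\circ\|>e$. By (11), $D(N,\Delta N)>0$. ∎

**Proof of Corollary 4.** If $\tau=0$ or $u^\circ=0$, then $P_\perp u^\circ=0$ almost surely and both claims follow. Otherwise, $\mathcal E_\perp$ is a uniformly distributed subspace of dimension $k=\tau d_x$. Since $u^\circ$ is deterministic, $\xi=\|P_\perp u^\circ\|^2/\|u^\circ\|^2$ has the law of the squared norm of the first $k$ coordinates of a uniform unit vector in $\mathbb R^{d_x}$. So $\mathbb E\xi=\tau$, which proves (a).

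Lemma 2.2 of Dasgupta and Gupta (2003) states that, for $a>1$,
$$
\mathbb P(\xi\ge ak/d_x)\le\exp\big(\tfrac k2(1-a+\ln a)\big).
$$
For $a=\tau_0/\tau\ge4$ we have $1-a+\ln a\le-2a/5$. Hence $\mathbb P(\xi\ge\tau_0)\le e^{-\tau_0d_x/5}$. When $\xi<\tau_0$, we have $\|P_\perp u^\circ\|^2<\tau_0\bar u^2=\delta_N^2$, which is (10). ∎

## B Which models are stable?

**Proof of Proposition 1.** Let $Q$ be the restriction of $I-\eta K_{\rm in}^\top B$ to $\mathcal E$. The isomorphism $K_{\rm in}^\top:\mathbb R^{d_x}\to\mathcal E$ conjugates $I-\eta BK_{\rm in}^\top$ to $Q$. If their spectral radius is less than $1$, then $\|Q^k\|$ decays geometrically and $Q^N-I$ is invertible for every $N\ge1$.

(a) Assumption 4 gives 3(i) with $\gamma=A=0$, and Lemma A.3 with $z=z_0$ gives 3(ii). For affine $h$ we have $g_y^k(z)-y=Q^k(z-y)$, so Assumption 4 holds. For a contraction in some norm, it holds by equivalence of norms.

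(b) The errors $e_k=g_y^k(z)-y\in\mathcal E$ satisfy
$$
e_{k+1}=Qe_k-\eta K_{\rm in}^\top\big(\varphi(g_y^k(z))-\varphi(y)\big).
$$
Hence, for all $k$, $y$ and $z$,
$$
\|e_k-Q^ke_0\|\le A:=2\eta\|K_{\rm in}\|\sup\|\varphi\|\sum_{j\ge0}\|Q^j\| .
$$
This gives 3(i) with $\gamma=0$. It also gives $\|g_y^N(z_0)-z_0\|\ge\|(Q^N-I)(z_0-y)\|-A$, which implies 3(ii).

(c) Homogeneity gives $g_{sy}^N(0)=s\,g_y^N(0)$ for $s\ge0$. Suppose that $g_y^N(0)=0$ for some $y\ne0$. Then $0$ is periodic for every $g_{sy}$, and 3(i) gives $s\|y\|\le\gamma\|z_0-sy\|+A$ for all $s>0$. This is impossible because $\gamma<1$.

By compactness of the unit sphere, there is thus $a>0$ with $\|g_y^N(0)\|\ge a\|y\|$ for all $y$. If $\Lambda$ is a Lipschitz constant of $I-\eta h$, then $\|g_y^N(z_0)\|\ge a\|y\|-\Lambda^N\|z_0\|$. This implies 3(ii). ∎

**Remark (Non-additive parameters).** Lemma A.2 does not use Assumption 1. Consider any continuous update $z_{k+1}=G(z_k,\theta)$ on $\mathcal Z$. Suppose that there is a continuous map $y\mapsto\theta(y)$ such that $g_y=G(\cdot,\theta(y))$ satisfies Assumption 3. Then $\theta\mapsto z_N(\theta)$ is onto $\mathcal Z$. Every solution of (P) therefore attains $\inf_{\mathcal Z}\ell$, and $D(N,\Delta N)\ge0$.

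## C Implicit differentiation and unrolling proofs

**Proof of Theorem 2.** We have $p_N(\theta)=-U^\top\partial h(z_N)^{-\top}\nabla\ell(z_N)$, and $U^\top$ is injective. So $p_N(\theta)=0$ if and only if $\nabla\ell(z_N(\theta))=0$. By convexity, this means that $z_N(\theta)$ minimizes $\ell$ on $\mathbb R^{d_z}$. By Theorem 1(a), $\theta\mapsto z_N(\theta)$ is onto $\mathbb R^{d_z}$, so this is equivalent to $\theta$ solving (P). No other iterate can then have a smaller loss. ∎

**Proof of Theorem 3.** Write $T=I-\eta f_0$ and $v=-\eta U\theta$, so that $z_{k+1}=T(z_k)+v$. The Jacobians $J_k=\partial z_k/\partial v$ satisfy
$$
J_1=I,\qquad J_{k+1}=I+\partial T(z_k)J_k .\tag{12}
$$

(a) Induction gives $\|J_N-I\|\le\Sigma_N(q)<1$, so $J_N$ is invertible. The unrolled gradient is $-\eta U^\top J_N^\top\nabla\ell(z_N)$. It vanishes only if $\nabla\ell(z_N)=0$, and then $z_N$ is a global minimizer of $\ell$.

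(b) Here $N\ge3$. We perturb a linear contraction near one of its orbits. Put $a=q/2$ and $\zeta_k=(1-a^k)/(1-a)$, and fix $0<s<a^N/16$.

Choose a smooth even function supported in $[-1,1]$, with values in $[-\frac13,1]$, value $1$ at $0$, and integral zero. Let $\psi$ be its primitive with $\psi(0)=0$. Then $\psi$ is supported in $[-1,1]$ and $|\psi|\le1$. Define
$$
T(z)=az+as\sum_{k=1}^{N-2}\psi\Big(\frac{z-\zeta_k}{s}\Big)-3as\,\psi\Big(\frac{z-\zeta_{N-1}}{s}\Big).
$$
Since $\zeta_{k+1}-\zeta_k=a^k>2s$ for $k<N$, the perturbations have disjoint supports, and these supports avoid $0$. Consequently:

- $|T'|\le2a=q$ and $|T(z)-az|\le2s$ everywhere;
- $T(\zeta_k)=a\zeta_k$ for $0\le k\le N-1$;
- $T'(\zeta_k)=q$ for $1\le k\le N-2$, and $T'(\zeta_{N-1})=-q$.

Take $f(z,\theta)=z-T(z)-\theta$, $\eta=1$, $z_0=0$ and $\ell(z)=\frac12(z-3)^2$. Comparison with the linear recursion gives $|z_k(\theta)-\zeta_k\theta|\le2s/(1-a)\le4s$ for all $k$ and $\theta$. So for $\theta\in[\frac12,1]$ and $M>N$,
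$$
z_M(\theta)-z_N(\theta)\ge\tfrac12a^N-8s>0,\qquad z_M(\theta)<2+4s<3 .
$$
At every such $\theta$, each $\Delta N\ge1$ therefore strictly lowers the loss. It remains to find a stationary point in $[\frac12,1]$.

At $\theta=1$ we have $z_k=\zeta_k$ for $k\le N$, and (12) gives
$$
z_N'(1)=1-q(1+q+\dots+q^{N-2})=1-\Sigma_N(q).
$$
If $\Sigma_N(q)=1$, then $\theta=1$ is stationary. If $\Sigma_N(q)>1$, then $z_N'(1)<0$, and also $z_N(\frac12)\le\frac12\zeta_N+4s<\zeta_N=z_N(1)$. So $z_N$ attains its maximum over $[\frac12,1]$ at an interior point. Since $\ell$ is decreasing on $(-\infty,3)$, that point is a local minimizer of the unrolled objective. ∎

## D Extended related works

**Truncated solvers and test-time depth.** Problem (P), the quantity $D$, the factorization through $K_{\rm in}$, and the link between I2O and surjectivity of $U$ are due to Ramzi et al. (2023). So is the Gaussian average case with its factor $\tau$. Vicol et al. (2022) study the implicit bias of warm starts and approximate hypergradients in quadratic bilevel problems.

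Among recent works, Xiao and Li (2026) explain the harm done by extra loops in linear in-context regression through the spectrum of a learned preconditioner. Yang et al. (2026) exhibit a finite window in which extra loops help on harder graph instances. Tian and Shen (2026) compare the risks of looped networks fitted at different depths. The gain in expressivity found by Liu et al. (2026) concerns operators of restricted regularity. It is consistent with Corollary 5, where the injection ranges over a dense class.

**Surjectivity and degree.** Deducing surjectivity from stability through an index is the idea behind the necessary condition for feedback stabilization of Brockett (1983). Jiang and Haghtalab (2025) use Brouwer's theorem and degree theory to prove that several feedforward blocks are surjective. Their argument for bounded perturbations of the identity would also give Theorem 1(a) in case (b) of Proposition 1, and Appendix E uses the same classical device. Tamekue et al. (2024) steer continuous-time recurrent networks with constant inputs over short horizons, and with step inputs over longer ones. Lemma A.2 uses a single constant input at an arbitrary discrete horizon, and does not require the nonlinearity to be small or bounded.

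## E Solvers with memory

For solvers with memory, convergence does not give I2O at every depth, even in the affine case. Take $f(z,\theta)=z-\theta$, $z_{-1}=z_0=0$, and the momentum iteration
$$
z_{k+1}=z_k-\tfrac52(z_k-\theta)+\tfrac12(z_k-z_{k-1}).
$$
Its characteristic polynomial $x^2+x+\frac12$ has roots of modulus $2^{-1/2}$, so it converges. Yet $z_2(\theta)=0$ for all $\theta$, while $z_3(\theta)=\frac54\theta$.

It is enough, however, to ask for some progress at step $N$ itself. The next result is a nonlinear counterpart of the large-$N$ analysis of gradient-based methods by Ramzi et al. (2023).

**Proposition E.1.** Under Assumption 1, consider any solver whose iterates $\Phi_k(u)$ lie in $\mathcal Z$, with $\Phi_N$ continuous. Parts (a) and (b) of Theorem 1 hold if, for some $\gamma\in[0,1)$ and $A\ge0$, one of the following is true.

1. $\|\Phi_N(-f_0(y))-y\|\le\gamma\|z_0-y\|+A$ for all $y\in\mathcal Z$.
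2. $f_0$ is injective on $\mathcal Z$, and $\|f_0(\Phi_N(u))+u\|\le\gamma\|f_0(z_0)+u\|+A$ for all $u\in\mathcal E$.

*Proof.* Let $\Psi$ be a continuous self-map of a Euclidean space with $\|\Psi(x)-x\|\le\gamma\|x\|+A'$. For any $w$, the map $x\mapsto w+x-\Psi(x)$ sends the closed ball of radius $(\|w\|+A')/(1-\gamma)$ into itself. By Brouwer's theorem it has a fixed point, so $\Psi$ is onto.

In case 1, apply this to $y\mapsto\Phi_N(-f_0(y))$, with $z_0$ as the origin. In case 2, apply it to $u\mapsto-f_0(\Phi_N(u))$ on $\mathcal E$. For each $w\in\mathcal Z$ we obtain $u$ with $f_0(\Phi_N(u))=f_0(w)$, and injectivity gives $\Phi_N(u)=w$.

This proves part (a). The proof of part (b) uses only the existence of a bias $b'$ with $\Phi_N(u+b')=z_M$, which part (a) supplies. ∎
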